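# Learning Decision Lists from Partial Examples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from examples, decision lists, missing attribute values, representation-independent hardness, one-way functions.

**Abstract.** A *partial example* omits some attributes of an object but specifies enough of them to determine its classification. Rivest (1987) asked whether the class $k$-DL of decision lists can be identified from partial examples in polynomial time. We show that it can for $k\le 2$, and that for $k\ge 3$ it can if and only if P = NP. Our main result is that no change of representation removes the difficulty. Unless NP has polynomial-size circuits, neither 3-DL nor DNF is learnable from partial examples, even by an algorithm that may output any circuit, may ask membership queries, and need only do slightly better than guessing. When the examples must be generated efficiently, learning 3-DL is hard exactly when one-way functions exist. We also classify every finite set of tests according to whether its decision lists are learnable from partial examples.

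## 1. Introduction

Descriptions of objects are seldom complete. A physician stops ordering tests once their outcomes cannot change the diagnosis, so a medical record may determine the diagnosis while leaving most attributes blank. Valiant (1984) allowed such examples in his original model, and his algorithm for $k$-CNF accepts them. Rivest (1987) showed that the larger class $k$-DL is learnable from complete examples. The last of his four open problems asks whether it is identifiable from partial ones.

Several related models have been studied. Boros, Ibaraki, and Makino (1999) considered the same notion of consistency, under the name *robust extension*, for classes such as $k$-DNF. Greiner, Grove, and Kogan (1997) showed that a teacher who omits irrelevant attributes systematically can make learning easier. Goldman, Kwek, and Scott (2003) and Michael (2010) allowed descriptions that do not determine the classification. In the latter model, Michael proved hardness for a class of decision lists when the hypothesis must belong to that class.

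A hardness result for a prescribed hypothesis class leaves open the possibility that a richer class makes learning easy. Results that exclude *every* representation have generally required cryptographic or average-case assumptions (Kearns & Valiant, 1994; Daniely & Shalev-Shwartz, 2016). For complete examples, Applebaum, Barak, and Xiao (2008) found formal obstacles to using NP-hardness instead. Blanc, Koch, Strassle, and Tan (2025) obtained representation-independent tradeoffs between time and sample size from worst-case assumptions, for classes that become learnable given polynomially many examples.

We show that, for partial examples, a worst-case assumption excludes every representation and every polynomial sample size. For each fixed $k\ge3$ we prove three equivalences.

- $k$-DL is identifiable from partial examples if and only if P = NP.
- $k$-DL can be learned from partial examples by polynomial-size circuits, using arbitrary hypotheses, if and only if NP $\subseteq$ P/poly.
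- $k$-DL is learnable on average from efficiently generated partial examples if and only if one-way functions do not exist.

Together with an algorithm for $k\le2$, the first equivalence answers Rivest's question. The second is the main result. Its hardness direction holds for a class of just two concepts, both known to the learner. A second construction extends it to DNF, to weak learning, and to membership queries.

It is NP-hard merely to check a formula against a partial example, but this does not by itself make learning hard. Checking is just as hard for 3-CNF, which Valiant's algorithm learns. What we show is that a learner able to handle both a concept and a negated copy of it can be turned into a checker.

## 2. Definitions

### 2.1 Decision lists

Let $X_n=\{0,1\}^n$. A *test family* $\mathcal T$ is a finite set of Boolean functions on $X_n$ that includes the constant **true**. A *decision list* over $\mathcal T$ is a sequence of items $(t,v)\in\mathcal T\times\{0,1\}$ whose last test is **true**. Its value at $x$ is the label $v$ of the first item with $t(x)=1$.

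The class $k$-DL arises when $\mathcal T$ consists of the terms (conjunctions) of at most $k$ literals. It contains $k$-CNF and $k$-DNF. Throughout, $k$ is fixed. Repeated tests can be deleted, so lists over $\mathcal T$ define at most $3^{|\mathcal T|}|\mathcal T|!$ functions.

### 2.2 Partial examples and sources

A *partial assignment* is a string $\rho\in\{0,1,*\}^n$. An *extension* of $\rho$ is obtained by replacing each $*$ with a bit. A function $f$ is *consistent* with the *partial example* $(\rho,v)$ if $f(x)=v$ for every extension $x$ of $\rho$. We call $\rho$ *$f$-satisfiable* if $f(x)=1$ for some extension $x$.

A *source* for $f$ is a probability distribution on triples $(x,\rho,v)$ such that $x$ extends $\rho$ and $f$ is consistent with $(\rho,v)$. We call $x$ the *object* and $\rho$ its *description*. The learner sees independent copies of $(\rho,v)$. The *error* of a hypothesis $h$ is the probability that $h(x)\ne v$.

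Thus a hypothesis is judged only on actual objects. Our lower bounds therefore also apply if it must be correct on all extensions of a description.

### 2.3 Identifiability, learnability, and prediction

A class is *identifiable from partial examples* if a polynomial-time algorithm, given a set of partial examples, finds a consistent member of the class or correctly reports that there is none.

A class is *learnable from partial examples* if some algorithm, for every source for every member of the class, outputs with probability at least $1-\delta$ a Boolean circuit of error at most $\epsilon$. Its running time must be polynomial in $n$, $1/\epsilon$, $1/\delta$, and the size of the target.

A *predictor of size $T$* is a probabilistic circuit with at most $T$ gates, counting inputs. It receives a sequence of partial examples and one further object, and guesses the object's label. Its *error* on a source is the probability of a wrong guess when all of these are drawn independently from the source. A learning algorithm with $\epsilon=\delta=1/10$ yields polynomial-size predictors of error at most $1/5$.

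We use the counting argument of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987) in the following form.

**Lemma 1** *Suppose that each member of a finite set $H$ either passes or fails a random trial. Make $m\ge(\ln|H|+\ln(1/\delta))/\epsilon$ independent trials. With probability at least $1-\delta$, every member that passes them all has failure probability at most $\epsilon$.*

**Proof:** The probability of an exception is at most $|H|(1-\epsilon)^m\le\delta$. ■

Taking a trial to be consistency with a random partial example, we see that identifiability of $k$-DL implies its learnability.

The lemma also shows that $k$-CNF is learnable from partial examples. Following Valiant, keep every non-tautological clause of size at most $k$ that has a true literal in each positive description. The conjunction of these clauses implies the target, so it is consistent with the negative examples, although they were never checked. By duality, $k$-DNF is learnable as well.

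### 2.4 A universal formula

We encode satisfiability problems as partial assignments to one fixed formula. Take variables $y_1,\dots,y_r$. For each triple $C=(a,b,c)$ of literals on these variables, take two more variables $z_C$ and $s_C$. Define the 3-CNF formula

$$\Psi_r=\bigwedge_{C=(a,b,c)}(a\vee b\vee z_C)(\bar z_C\vee c\vee s_C).$$

It has $r+16r^3$ variables.

Regard a 3-CNF formula $\varphi$ on $y_1,\dots,y_r$ as a set of triples, repeating literals in short clauses. The partial assignment $\rho_\varphi$ leaves every $y_i$ unspecified. It sets $(z_C,s_C)=(*,0)$ for $C\in\varphi$, and $(z_C,s_C)=(1,1)$ otherwise. Then

$$\varphi\text{ is satisfiable}\iff\rho_\varphi\text{ is }\Psi_r\text{-satisfiable}.\tag{1}$$

The same holds for $\rho'_\varphi$, which gives the same values to the $s_C$ and leaves every other variable unspecified.

## 3. Identification from partial examples

### 3.1 2-DL is identifiable

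Rivest's greedy algorithm discards an example once an item explains it. With partial examples, an item may explain only some of the extensions. We therefore keep all the examples and describe the unexplained extensions by a formula. (Montasser, Hanneke, and Srebro, 2021, similarly pair a learner with a search for misclassified perturbations.)

Let $S$ be the sample. Let $U$ be the set of tests used so far, and put $\Phi=\bigwedge_{t\in U}\bar t$. Call an item $(t,v)$ with $t\notin U$ *safe* if no example in $S$ with label $1-v$ has an extension satisfying $\Phi\wedge t$.

1. Start with the empty list and $U=\emptyset$.
2. If there is no safe item, report "impossible" and halt.
3. Append a safe item $(t,v)$ and add $t$ to $U$.
4. If $t$ is **true**, output the list. Otherwise return to step 2.

**Theorem 1** *For any test family $\mathcal T$, this algorithm outputs a list consistent with $S$ if one exists, and reports "impossible" otherwise. It asks at most $2|\mathcal T|^2|S|$ questions of the form "is $\rho$ $(\Phi\wedge t)$-satisfiable?"*

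**Proof:** There are at most $|\mathcal T|$ rounds, which gives the bound.

Suppose that a list is output. Let $x$ extend an example of $S$, and let $(t,v)$ be the first item with $t(x)=1$. Then $x$ satisfied $\Phi\wedge t$ when that item was chosen. Since the item was safe, the example has label $v$.

Conversely, suppose that some list $L$ is consistent with $S$. In any round, let $(t,v)$ be the first item of $L$ with $t\notin U$. It exists because **true** has not been used. Every $x$ satisfying $\Phi\wedge t$ has $L(x)=v$, so this item is safe. ■

**Corollary 1** *The classes 1-DL and 2-DL are identifiable and learnable from partial examples. The same holds for every $k$-DL if each example omits $O(\log n)$ attributes, or if* P = NP. *If* NP $\subseteq$ P/poly, *then $k$-DL can be learned by polynomial-size circuits.*

**Proof:** For $k\le2$ the questions are instances of 2-SAT. With $O(\log n)$ omissions we can try all extensions. In general the questions lie in NP. Now apply Lemma 1. ■

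### 3.2 3-DL is not identifiable unless P = NP

**Theorem 2** *For $k\ge3$, it is coNP-complete to decide whether some member of $k$-DL is consistent with a given set of partial examples. This holds even if all but one of the examples are complete.*

**Proof:** We first give a short certificate of inconsistency. If no consistent list exists, the algorithm stops with no safe item. For each $t\notin U$ and each $v$, there is then an extension $x_{t,v}$ of an example labelled $1-v$ that satisfies $\Phi\wedge t$.

No list is consistent with these complete examples, since a list whose first item outside $U$ is $(t,v)$ misclassifies $x_{t,v}$. A verifier checks that they extend members of $S$, and then runs the algorithm on them. So the problem is in coNP.

For hardness, let $\varphi$ be a 3-CNF formula on $r$ variables. Let $w_0$ be the solution of $\Psi_r$ with all $y_i=0$ and all $z_C=s_C=1$. Let $Y$ be the set of solutions of $\Psi_r$ that differ from $w_0$ in at most $5k$ places. It can be listed in polynomial time.

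Any term of size at most $k$ that is true at some solution $w$ is true at a member of $Y$. To see this, keep the values that $w$ gives to the variables of the term. Whenever the term mentions $z_C$ or $s_C$, also keep all the variables in the two clauses for $C$. Reset every other variable to its value in $w_0$. The result lies in $Y$ and satisfies the term.

Our sample has attributes $(w,q)$, where $q\in\{0,1\}^{k+1}$. It contains the complete examples

$$\big((w,q),\ \mathrm{parity}(q)\big)\qquad(w\in Y,\ q\ne0),$$

and the single partial example $((\rho_\varphi,0),0)$.

Suppose that $\varphi$ is unsatisfiable. Begin a list with the negations of the clauses of $\Psi_r$, each labelled 0. By (1), these capture every extension of the partial example. They capture none of the complete examples.

Next take the nonzero vectors $q$ in order of increasing weight. For each, choose a coordinate where $q$ is 1, and let $t_q$ be the term fixing the other $k$ coordinates as in $q$. Append $(t_q,\mathrm{parity}(q))$. The term $t_q$ is true only at $q$ and at one lighter vector, so each complete example is captured by its own item. Ending with (**true**, 0) gives a consistent list.

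Suppose instead that a solution $w^*$ of $\Psi_r$ extends $\rho_\varphi$. Let $W$ consist of the complete examples and $((w^*,0),0)$. We claim that any term of size at most $k$ that is true somewhere in $W$ is true at members of $W$ with both labels.

- If the term mentions $k$ coordinates of $q$, it mentions nothing else. It is true at two vectors $q$ of opposite parity, and every vector $q$ occurs in $W$.
- Otherwise it leaves two coordinates of $q$ free, and so admits nonzero vectors of both parities. Its remaining literals are true at a solution of $\Psi_r$, and hence at a member of $Y$.

In any list, the first item that is true somewhere in $W$ therefore makes an error on $W$. So the sample has a consistent list exactly when $\varphi$ is unsatisfiable. ■

## 4. No representation makes 3-DL learnable

Theorem 2 depends on the requirement that the answer be a decision list. If any hypothesis fits a sample, then so does the disjunction of its positive descriptions. It is also easy to learn the labels of future *descriptions*: replace each $*$ by 0 and use Rivest's algorithm. We now show that learning the labels of *objects* is hard.

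### 4.1 From distinguishing to deciding

The following is a standard use of the minimax theorem (see Lipton & Young, 1994).

**Lemma 2** *Let $A,B\subseteq\{0,1\}^\ell$ be disjoint and nonempty, and let $0<\gamma\le1$. Suppose that for all distributions $\mu$ on $A$ and $\nu$ on $B$, some circuit $K$ of size at most $T$ satisfies*

$$\Pr_{a\sim\mu}[K(a)=1]-\Pr_{b\sim\nu}[K(b)=1]\ge\gamma.$$

*Then some circuit of size $O(\ell T/\gamma^2)$ is 1 on $A$ and 0 on $B$.*

**Proof:** Consider the finite game in which one player picks $K$, the other picks $(a,b)\in A\times B$, and the payoff is $K(a)-K(b)$. Its value is at least $\gamma$. So there is a distribution on circuits whose acceptance probability $g$ satisfies $g(a)-g(b)\ge\gamma$ for all $a\in A$ and $b\in B$.

Put $\theta=\gamma/2+\max_{b\in B}g(b)$. Draw $\lceil2(\ell+1)/\gamma^2\rceil$ circuits independently, and accept when more than a fraction $\theta$ of them accept. By Hoeffding's inequality, each input in $A\cup B$ is misclassified with probability at most $e^{-\ell-1}$. Some draw is therefore correct on all of them. ■

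We apply the lemma to partial assignments, written with two bits per attribute. The circuits $K$ will contain solved instances of the problem as constants. Advice of this kind was used by Dell, Kabanets, van Melkebeek, and Watanabe (2013), building on Ko (1983). We find the circuits by the usual hybrid argument of cryptography.

### 4.2 Two concepts suffice

Given a function $f$ on $X_n$, define two concepts on $X_{2n}$ by

$$f_0(x,x')=f(x),\qquad f_1(x,x')=1-f(x').$$

**Theorem 3** *Let $R$ be a set of partial assignments to $n$ attributes. Consider the sources for $f_0$ or $f_1$ in which every description has one half complete and the other half in $R$. If one predictor of size $T$ has error at most $1/5$ on all these sources, then a circuit of size $O(nT^3)$ decides which members of $R$ are $f$-satisfiable.*

**Proof:** Let $A$ be the set of $f$-satisfiable members of $R$, and let $B=R\setminus A$. We may assume that both are nonempty. Fix an extension $e(\rho)$ of each $\rho\in R$, with $f(e(\rho))=1$ whenever $\rho\in A$. The map $e$ need not be efficiently computable.

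Let $\mu$ and $\nu$ be arbitrary distributions on $A$ and $B$. We define two sources, $P_0$ and $P_1$. Each chooses the label by a fair coin, and then draws $\alpha$ and $\beta$ independently as in Table 1. The object is always $(e(\alpha),e(\beta))$.

*Table 1.* The two sources.

| Source | Label | $\alpha$ drawn from | $\beta$ drawn from | Description |
|---|---|---|---|---|
| $P_0$ | 1 | $\mu$ | $\mu$ | $(e(\alpha),\beta)$ |
| $P_0$ | 0 | $\nu$ | $\mu$ | $(\alpha,e(\beta))$ |
| $P_1$ | 1 | $\mu$ | $\nu$ | $(e(\alpha),\beta)$ |
| $P_1$ | 0 | $\mu$ | $\mu$ | $(\alpha,e(\beta))$ |

In the first two rows, the left half of the description forces $f_0$ to equal the label. In the last two rows, the right half forces $f_1$ to equal the label. Thus $P_i$ is a source for $f_i$.

The positive objects of $P_0$ have exactly the same distribution as the negative objects of $P_1$. Call this distribution $Q$. Let $p_i$ be the probability that the predictor answers 1 when its examples come from $P_i$ and its test object comes from $Q$. The error bound gives $(1-p_0)/2\le1/5$ and $p_1/2\le1/5$. Hence

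$$p_0-p_1\ge1/5.\tag{2}$$

The predictor reads at most $T$ examples. Change their source from $P_0$ to $P_1$, one example at a time. By (2), some change, say that of example $j$, lowers the probability of answering 1 by at least $1/(5T)$.

The label and the complete half of example $j$ have the same joint distribution under both sources. Given these, its other half is drawn from $\mu$ under one source and from $\nu$ under the other. By averaging, we can preserve the gap while fixing that label, that complete half, all other examples, the test object, and the predictor's coins.

What remains is a deterministic circuit whose only input is the other half of example $j$. After negating its output if necessary, we have a circuit of size $O(T)$ that distinguishes $\mu$ from $\nu$ with gap $1/(5T)$. Since $\mu$ and $\nu$ were arbitrary, Lemma 2 completes the proof. ■

**Corollary 2** *For $k\ge3$, the class $k$-DL has polynomial-size predictors of error at most $1/5$ from partial examples if and only if* NP $\subseteq$ P/poly. *Unless this inclusion holds, even 3-CNF $\cup$ 3-DNF is not learnable from partial examples.*

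**Proof:** Apply Theorem 3 with $f=\Psi_r$ and $R$ the set of all $\rho_\varphi$. Then $f_0$ is in 3-CNF and $f_1$ is in 3-DNF. By (1), the resulting circuits decide 3-SAT. The converse follows from Corollary 1. ■

With complete examples, the union of two learnable classes is learnable: run both algorithms and test their answers. Corollary 2 shows that this fails for partial examples unless NP $\subseteq$ P/poly.

### 4.3 DNF, weak learning, and membership queries

Let $\mathcal F$ be the class of functions $D\vee t$, where $D$ is in 3-DNF and $t$ is a term of any size. These functions have DNF formulae of size $O(n^3)$. They are also in 3-DL: list the terms of $D$ with label 1, then the negated literals of $t$ with label 0, and finally (**true**, 1).

A predictor *with membership queries* may contain gates that evaluate the target at complete assignments. The inputs of these gates may not depend on the test object.

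**Theorem 4** *Consider the sources for members of $\mathcal F$ in which the negative examples are complete and the positive examples all omit the same attributes. Suppose that, for some polynomial $T=T(n)$, there are predictors of size $T$ with membership queries whose error on all these sources is at most $1/2-1/T$. Then* NP $\subseteq$ P/poly.

**Proof:** The idea is to make the positive descriptions determine the term $t$ without revealing it.

Fix $r$. Let $A$ and $B$ consist of the $\rho'_\varphi$ with $\varphi$ satisfiable and unsatisfiable, respectively. Choose extensions $e(\rho)$ as in Theorem 3, with $f=\Psi_r$. Let $\mu$ and $\nu$ be arbitrary distributions on $A$ and $B$.

A *block* of attributes consists of a bit $b$, two assignments $w^0,w^1$ to the variables of $\Psi_r$, and auxiliary bits $a$. There is a polynomial-size 3-CNF formula $V$ such that

$$\exists a\ V(b,w^0,w^1,a)\iff\Psi_r(w^b)=1.$$

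To obtain it, add $b$ to each clause of $\Psi_r(w^0)$, add $\bar b$ to each clause of $\Psi_r(w^1)$, and split each resulting clause using a new auxiliary bit.

For a bit $c$, draw $\alpha\sim\mu$ and $\beta\sim\nu$. The *sealed block for $c$* places $\alpha$ at $w^c$ and $\beta$ at $w^{1-c}$, leaving $b$ and $a$ unspecified. The corresponding *open block* is its extension with $b=c$, $w^c=e(\alpha)$, $w^{1-c}=e(\beta)$, and the first $a$ that satisfies $V$. Since $\beta\in B$, every extension of the sealed block that satisfies $V$ has $b=c$.

An object consists of $r$ blocks, with bits $b_1,\dots,b_r$. Thus $n$ and $T$ are polynomially bounded in $r$. Let $D$ be the 3-DNF formula stating that some block violates $V$. For $u\in\{0,1\}^r$, put

$$f_u=D\vee[b_1\cdots b_r=u].$$

The source $P_u$ chooses the label by a fair coin.

- A positive object consists of independent open blocks for $u_1,\dots,u_r$. Its description consists of the corresponding sealed blocks.
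- A negative object consists of independent open blocks for a fresh uniform string $u'\ne u$. It is described completely.

Every extension of a positive description either satisfies $D$ or has $b_1\cdots b_r=u$. A negative object does neither. So $P_u$ is a source for $f_u$ of the required kind.

Now consider three experiments, in each of which $u$ is uniform.

- In $E_0$, the predictor runs on $P_u$, and queries are answered by $f_u$.
- $E_1$ is the same, except that every $\beta$ in a positive training example is drawn from $\mu$.
- $E_2$ is the same as $E_1$, except that every $u'$ is uniform on all of $\{0,1\}^r$ and queries are answered by $D$.

The predictor is correct in $E_0$ with probability at least $1/2+1/T$.

In $E_2$, the training examples, queries, and answers are independent of $u$. Given these, the test object consists of open blocks for a uniform string, whichever label it has. The predictor is therefore correct with probability exactly $1/2$.

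We can couple $E_1$ and $E_2$ so that they agree unless, in $E_2$, some $u'$ equals $u$ or some query has $b_1\cdots b_r=u$. There are at most $2T+1$ such events, and each has probability at most $2^{-r}$. For all large $r$, independently of $\mu$ and $\nu$, the success probabilities in $E_0$ and $E_1$ thus differ by at least $1/(2T)$.

Draw the strings $\beta$ for all training positions in advance, whether or not they are used. Then $E_0$ and $E_1$ differ in at most $Tr$ independent draws. Changing these one at a time, we find a draw that accounts for a gap of at least $1/(2T^2r)$.

Fix all other choices, including $u$ and the test object, so as to preserve this gap. Replace the query gates by circuits for $f_u$, and output 1 if the prediction is wrong. This is a polynomial-size circuit that distinguishes $\mu$ from $\nu$ with the same gap. By Lemma 2 and (1), 3-SAT has polynomial-size circuits. ■

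## 5. Efficiently generated examples

The sources in Section 4 are arbitrary distributions, as the model permits, and they may be hard to sample. We now determine what happens when they must be generated efficiently.

A *generator* for $k$-DL is a probabilistic polynomial-time algorithm that, on input $1^r$, outputs a circuit sampling triples $(x,\rho,v)$ on $n(r)$ attributes, with $x$ extending $\rho$. Except with negligible probability, the sampled distribution must be a source for a member of $k$-DL. The learner sees $1^r$ and the examples, but not the circuit.

We call $k$-DL *learnable on average* if, for every generator and every constant $c>0$, some polynomial-time learner achieves error at most $r^{-c}$ with probability at least $1-r^{-c}$, for infinitely many $r$. The probability includes the generator's choices. "Infinitely many" appears because a one-way function must resist inversion at all large lengths.

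We use two published results, both for probabilistic polynomial-time adversaries.

- If one-way functions exist, there is a pseudorandom generator from $r$ bits to $3r$ bits (Håstad, Impagliazzo, Levin, & Luby, 1999).
- If they do not exist, then for every pair $(W,S)$ samplable in polynomial time from $1^r$, and every polynomial $q$, there is a probabilistic polynomial-time algorithm $I$ such that $(I(1^r,S),S)$ is within statistical distance $1/q(r)$ of $(W,S)$ for infinitely many $r$ (Impagliazzo & Luby, 1989).

Degwekar, Nakkiran, and Vaikuntanathan (2019) proved a related connection between one-way functions and specially constructed robust classification tasks.

**Theorem 5** *For $k\ge3$, the class $k$-DL is learnable on average from partial examples if and only if one-way functions do not exist.*

**Proof:** Suppose first that they do not exist. Put $\eta=r^{-c}/5$, and take a polynomial $m$ with

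$$m\ge\big(\ln|k\text{-DL}(n)|+\ln(1/\eta)\big)/\eta.$$

Run the generator and draw $m$ triples. Let $S$ be the resulting partial examples and $W$ the underlying complete examples. Choose $I$ with statistical distance at most $\eta/m$, and consider the infinitely many $r$ for which this holds.

The learner runs $I$ independently $m$ times on $S$, obtaining $W_1,\dots,W_m$. It then seeks a list consistent with all these complete examples, which takes polynomial time by Theorem 1.

At a cost of $\eta$ in probability, we may suppose that the $W_i$ are independent draws from the exact conditional distribution of $W$ given $S$. They then consist of extensions of members of $S$, with the same labels. Except with negligible probability the generator produced a source, whose target is consistent with all of them. So the learner finds a list $L$.

We apply Lemma 1 twice. First fix $S$, and let a trial be consistency with one conditional draw of the entire sample. The $W_i$ are $m$ such trials, and the true $W$ is one more independent trial. Thus the probability that $L$ is inconsistent with $W$ is at most $2\eta$.

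Second, fix the source, and let a trial be one complete example from it. Except with probability $\eta$, every list consistent with $W$ has error at most $\eta$. The total failure probability is at most $4\eta$ plus a negligible term, as required.

Conversely, let $G$ be a pseudorandom generator from $r$ bits to $3r$ bits. Let $f(d,y,a)$ be a 3-CNF formula stating that $a$ lists the gate values of a circuit computing $G(y)$ and that its output is $d$.

Our generator picks a uniform bit $i$ and a uniform string $\sigma\in\{0,1\}^{3r}$. It outputs a sampler for $P_i$ in Table 1, with the following choices.

- A draw from $\mu$ specifies only $d=G(y)$, for a fresh uniform $y$. Its extension uses that $y$ and the correct gate values.
- A draw from $\nu$ specifies only $d=G(y)\oplus\sigma$, for a fresh uniform $y$. Its extension fills in zeros.

As in Naor's (1991) commitment scheme, at most $2^{2r}$ strings $\sigma$ have the form $G(y)\oplus G(y')$. For all other $\sigma$, no draw from $\nu$ is $f$-satisfiable, and $P_i$ is a source for $f_i$. So this is a generator for 3-DL.

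Suppose that a learner succeeds with $c=1$, and define $p_0,p_1$ as in Theorem 3, averaging over $\sigma$. For infinitely many $r$,

$$(1-p_0)/4+p_1/4\le2/r,$$

so $p_0-p_1\ge1-8/r$. But the seeds behind the incomplete halves of the training examples are used nowhere else in these experiments. Replacing their images under $G$ by uniform strings changes $p_0$ and $p_1$ negligibly, and makes the two experiments identical. This is a contradiction. ■

## 6. Variations and extensions

### 6.1 A dichotomy for all finite sets of tests

Theorems 1 and 3 hold, with the same proofs, when attributes take values in any fixed finite set $\Delta$. Let $\Gamma$ be a finite set of Boolean-valued tests on tuples from $\Delta$. Let $\Gamma$-DL consist of the lists whose tests are **true** or members of $\Gamma$ applied to attributes, with repetitions allowed.

Let $\Gamma^\circ$ consist of the relations $t^{-1}(0)$ for $t\in\Gamma$, together with all singleton subsets of $\Delta$. The dichotomy theorem of Bulatov (2017) and Zhuk (2020), in the form described by Barto, Krokhin, and Willard (2017), says that one of the following holds.

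(a) Satisfiability of conjunctions of constraints from $\Gamma^\circ$ is decidable in polynomial time.

(b) There are an integer $j$, a set $E\subseteq\Delta^j$, and a surjection $\pi:E\to\{0,1\}$ such that the coordinatewise preimage of every Boolean relation is definable by an existentially quantified conjunction of equalities and constraints from $\Gamma^\circ$.

**Theorem 6** *In case (a), $\Gamma$-DL is identifiable and learnable from partial examples. In case (b), it is not learnable from partial examples unless* NP $\subseteq$ P/poly.

**Proof:** In case (a), answer each question in Theorem 1 by trying the constantly many ways to make $t$ true. Each gives a conjunction of constraints from $\Gamma^\circ$.

In case (b), replace each variable of $\Psi_r$ by $j$ attributes. Replace each clause by the definition of its preimage, using fresh attributes for the quantified variables. Remove equalities by identifying attributes, and set aside the added singleton constraints. Let $f$ be the remaining conjunction. It has polynomial size, and both $f$ and its negation are in $\Gamma$-DL.

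Given $\varphi$, require the values in the singleton constraints, together with a fixed $\pi$-preimage of each bit specified by $\rho_\varphi$. By (1), $\varphi$ is satisfiable exactly when these requirements do not conflict and form an $f$-satisfiable partial assignment. Now apply Theorem 3. ■

For Boolean attributes, Schaefer (1978) makes the alternatives explicit. Case (a) holds if the negated tests are all expressible in 2-CNF, all Horn, all dual Horn, or all affine over GF(2). Otherwise case (b) holds. For example, lists of bounded-size terms with at most one negated literal each are identifiable from partial examples.

The constraint "exactly one of three" falls under (b). A conjunction of such constraints can be written $\sum(x_a+x_b+x_c-1)^2<1/2$. Hence quadratic threshold functions, which linear programming learns from complete examples, are not learnable from partial examples unless NP $\subseteq$ P/poly.

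### 6.2 Few omitted attributes

The $O(\log n)$ omissions allowed by Corollary 1 are best possible under the nonuniform form of the exponential time hypothesis (Impagliazzo, Paturi, & Zane, 2001).

**Corollary 3** *Suppose that $s(n)/\log n\to\infty$, and that 3-DL is learnable from examples with at most $s(n)$ omissions. Then for every $\gamma>0$ and all large $r$, circuits of size $2^{\gamma r}$ decide satisfiability of 3-CNF formulae with $r$ variables and at most $r$ clauses.*

**Proof:** For these formulae, $\rho_\varphi$ has at most $2r$ omissions. Fix $\gamma'>0$, and pad the construction of Corollary 2 with zero attributes until $n=\lceil2^{\gamma' r}\rceil$. For large $r$ we have $s(n)\ge2r$. Theorem 3 gives circuits of size $2^{O(\gamma' r)}$, and $\gamma'$ may be arbitrarily small. ■

### 6.3 Perturbed examples

A classifier on $\mathbb R^n$ is *robustly correct* at a point if it remains correct whenever each coordinate is moved by at most $1/2$. Bubeck, Lee, Price, and Razenshteyn (2019) and Degwekar et al. (2019) gave evidence, from statistical queries and cryptography, that robust classifiers can be hard to learn. For arbitrary distributions, a worst-case assumption suffices.

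**Corollary 4** *Unless* NP $\subseteq$ P/poly, *there is an explicit family of pairs of polynomial-size classifiers with the following property. No polynomial-time learner achieves robust error at most $1/10$, with probability at least $9/10$, on every distribution for which one of the pair has robust error zero. The learner may output any efficiently evaluable classifier.*

**Proof:** Encode $0,1,*$ as $-1,1,0$. Take the two concepts in Corollary 2, and apply them to the bits indicating which coordinates are positive. A concept consistent with a partial example is then robustly correct at its encoding.

For every extension $x$, the point $x-(\frac12,\dots,\frac12)$ is an allowed perturbation of that encoding. Evaluating the learned classifier at this point gives a predictor of error at most $1/5$, and Theorem 3 applies. ■

## 7. Open problems

Our lower bounds depend on the omission of attributes, and say nothing new about learning DNF from complete examples. Three questions about partial examples also remain.

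**Problem 1:** *Does learnability of 3-DL from partial examples imply* NP = RP? Our reductions use solved instances as advice, and so yield only circuits.

**Problem 2:** *Is there a worst-case hardness result for learning decision trees from partial examples with arbitrary hypotheses?* A tree is easily checked against a partial example, so Theorem 3 gives no information.

**Problem 3:** *Is $k$-DL learnable when every description is minimal?* Here no further attribute could be omitted without leaving the label undetermined. Our hard sources use redundant attributes to conceal why a label is correct.

## 8. Conclusions

The class $k$-DL is identifiable from partial examples for $k\le2$. For larger $k$ it is identifiable only if P = NP. For general finite sets of tests, the boundary is the one between easy and hard constraint satisfaction problems.

Beyond that boundary, a richer hypothesis class does not help. Any efficient learner for 3-DL or DNF, whatever it outputs, would give polynomial-size circuits for NP. This happens even though every label is correct and every omitted value is irrelevant to the example from which it was omitted.

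## References

Applebaum, B., Barak, B., & Xiao, D. (2008). On basing lower-bounds for learning on worst-case assumptions. *Proceedings of FOCS*.

Barto, L., Krokhin, A., & Willard, R. (2017). Polymorphisms, and how to use them. *Dagstuhl Follow-Ups*, *7*, 1–44.

Blanc, G., Koch, C., Strassle, C., & Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, *24*, 377–380.

Boros, E., Ibaraki, T., & Makino, K. (1999). Logical analysis of binary data with missing bits. *Artificial Intelligence*, *107*, 219–263.

Bubeck, S., Lee, Y. T., Price, E., & Razenshteyn, I. (2019). Adversarial examples from computational constraints. *Proceedings of ICML*.

Bulatov, A. A. (2017). A dichotomy theorem for nonuniform CSPs. *Proceedings of FOCS*.

Daniely, A., & Shalev-Shwartz, S. (2016). Complexity theoretic limitations on learning DNF's. *Proceedings of COLT*.

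Degwekar, A., Nakkiran, P., & Vaikuntanathan, V. (2019). Computational limitations in robust classification and win-win results. *Proceedings of COLT*.

Dell, H., Kabanets, V., van Melkebeek, D., & Watanabe, O. (2013). Is Valiant–Vazirani's isolation probability improvable? *Computational Complexity*, *22*, 345–383.

Goldman, S. A., Kwek, S. S., & Scott, S. D. (2003). Learning from examples with unspecified attribute values. *Information and Computation*, *180*, 82–100.

Greiner, R., Grove, A. J., & Kogan, A. (1997). Knowing what doesn't matter: Exploiting the omission of irrelevant data. *Artificial Intelligence*, *97*, 345–380.

Håstad, J., Impagliazzo, R., Levin, L. A., & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, *28*, 1364–1396.

Impagliazzo, R., & Luby, M. (1989). One-way functions are essential for complexity based cryptography. *Proceedings of FOCS*.

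Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, *63*, 512–530.

Kearns, M., & Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, *41*, 67–95.

Ko, K.-I. (1983). On self-reducibility and weak P-selectivity. *Journal of Computer and System Sciences*, *26*, 209–221.

Lipton, R. J., & Young, N. E. (1994). Simple strategies for large zero-sum games with applications to complexity theory. *Proceedings of STOC*.

Michael, L. (2010). Partial observability and learnability. *Artificial Intelligence*, *174*, 639–669.

Montasser, O., Hanneke, S., & Srebro, N. (2021). Adversarially robust learning with unknown perturbation sets. *Proceedings of COLT*.

Naor, M. (1991). Bit commitment using pseudorandomness. *Journal of Cryptology*, *4*, 151–158.

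Rivest, R. L. (1987). Learning decision lists. *Machine Learning*, *2*, 229–246.

Schaefer, T. J. (1978). The complexity of satisfiability problems. *Proceedings of STOC*.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*, *27*, 1134–1142.

Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. *Journal of the ACM*, *67*(5), Article 30.
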